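\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gev}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{The critical sampling rate for observing a 1D Schr\"odinger equation in a linearly expanding interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger equation on $[0,1+\varepsilon t]$ is observed at a wall, or at an interior point $a$, at a separated sequence of times only. If the upper density of these times is below $\varepsilon^2/2\pi$, we construct an infinite-dimensional space of smooth solutions whose samples all vanish. For the walls, and for points with $a\varepsilon<\pi$, a lower density above $\varepsilon^2/2\pi$ gives exact observability in Sobolev spaces of high order. For the same observations, samples with constant step $h$ determine every smooth solution if and only if $h\le 2\pi/\varepsilon^2$. For data in non-analytic Gevrey classes this equivalence holds at every interior point.
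\end{abstract}

\section{Introduction}

Let $\varepsilon>0$ and $\ell(t)=1+\varepsilon t$. A quantum particle between a fixed wall and a wall receding at speed $\varepsilon$ is described by
\begin{equation}\label{S}\tag{$S$}
\left\{\begin{array}{ll}
iu_t+u_{xx}=0 \qquad & 0<x<\ell(t),\ t>0,\\
u(0,t)=u(\ell(t),t)=0\qquad & t\ge0,\\
u(x,0)=u_0(x) & 0<x<1 .
\end{array}\right.
\end{equation}
Hoang \cite{Hoang} proved that the Neumann traces of $u$ on an arbitrarily short time interval determine $u_0$ stably. He also found that the motion of the wall makes it possible to observe from a single point $a\in(0,1)$:
\begin{equation}\label{eq:hoang}
k(\tau)\norm{u_0}_{L_2}^2\;\le\;\int_0^\tau|u(a,t)|^2\,dt\;\le\;K(\tau)\norm{u_0}_{L_2}^2 .
\end{equation}
(The values $a\varepsilon\in\pi\NN$ have to be excluded, see Remark~\ref{rem:res}.) The sensor cannot be made smaller and $\tau>0$ is arbitrary. What can still be reduced is the set of instants at which the sensor is read, and we determine how far this can go.

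A separated sequence of instants $t_k\to\infty$ is enough, with no restriction on the frequencies of $u_0$, but the sensor must be read at least
\[
\frac{\varepsilon^2}{2\pi}\quad\text{times per unit of time}.
\]
Below this rate we construct smooth invisible solutions (Theorem~\ref{thm:lower}). Above it, for the walls and for $a\varepsilon<\pi$, a two-sided estimate holds between the samples and a sufficiently high Sobolev norm of $u_0$ (Theorem~\ref{thm:exact}). For equally spaced samples we also decide uniqueness at the critical rate itself (Theorem~\ref{thm:critical}). A change of the time variable then gives a sharp result for Neumann samples inside an arbitrarily short time interval, even for a fixed wall (Corollary~\ref{cor:finite}).

The constant can be guessed as follows. At time $t$ the $n$-th mode travels at speed $2\pi n/\ell(t)$. It is too slow to catch the wall if $n<\varepsilon\ell(t)/2\pi$, and the number of such modes grows at the rate $\varepsilon^2/2\pi$. The difficulty is that the output is not band-limited, so that at every sampling rate infinitely many frequencies are confused with each other. We show that this aliasing is triangular: a block of modes is recovered from the samples up to an error caused by strictly higher modes. At the critical rate there is no room for the cut-off functions that this argument needs. There we use a jump problem for two holomorphic functions, estimated with a Carleman weight.

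Up to a change of variables, \eqref{eq:hoang} is an observation along an oblique segment in a fixed interval. Such observations were studied by Jaming and Komornik \cite{JK} and by Wang and Wang \cite{WW}, and observations along curves by Haak, Jaming, Wang and Wang \cite{HJWW}. All of them use continuous time. The time-discrete estimates of Ervedoza and Zuazua \cite{EZ} concern numerical schemes and require the high frequencies to be filtered out. Recovery from time samples at one point is known for the heat equation \cite{DZ,AAK}, where the modes decay at different rates and no sampling density is needed. We know of no earlier sampling threshold for \eqref{S}.

In method, the closest works are on Fourier uniqueness. Kulikov, Nazarov and Sodin \cite{KNS} separate supercritical from subcritical pairs of zero sets for a function and its Fourier transform. We follow their plan of improving the regularity of an invisible function until it is analytic. Turning zeros on an arithmetic progression into a functional equation by periodization is a device of Hedenmalm and Montes-Rodr\'\i guez \cite{HM}. The theorems of these two papers are not used.

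\section{Main Results}

By the formula of Doescher and Rice \cite{DR}, the solution of \eqref{S} is
\begin{equation}\label{eq:DR}
u(x,t)=\sqrt{\tfrac{2}{\ell(t)}}\;e^{\frac{i\varepsilon x^2}{4\ell(t)}}\sum_{n\ge1}a_n\,e^{-i\pi^2n^2\frac{t}{\ell(t)}}\sin\bigl(\tfrac{n\pi x}{\ell(t)}\bigr),
\end{equation}
where the $a_n$ are the coefficients of $e^{-i\varepsilon x^2/4}u_0$ in the basis $\sqrt2\sin(n\pi x)$. Let $X_s$ be the space of data with
\[
\norm{u_0}_s^2=\sum_{n\ge1}n^{2s}|a_n|^2<\infty .
\]
Thus $X_0=L_2(0,1)$, $X_1=H^1_0(0,1)$, and $X_s$ is a closed subspace of $H^s(0,1)$ for every $s\in\NN$. The \emph{smooth} data are those in $X_\infty=\bigcap_sX_s$, which contains $C_c^\infty(0,1)$. For $0<\gamma\le1$, the Gevrey class $\Gev_\gamma\subset X_\infty$ consists of the data with $a_n=O(e^{-\kappa n^\gamma})$ for some $\kappa>0$.

For $u_0\in X_2$ we consider one of the three continuous outputs
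\begin{equation}\label{eq:outputs}
y(t)=u_x(0,t),\qquad y(t)=e^{-i\varepsilon\ell(t)/4}\,u_x(\ell(t),t),\qquad y(t)=u(a,t)\quad(0<a<1).
\end{equation}
The first two are the \emph{Neumann observations} and the third is the \emph{point observation}. Sampling times $0\le t_0<t_1<\cdots$ are \emph{separated} if $\inf_k(t_{k+1}-t_k)>0$. Their lower and upper densities are
\[
D^-=\lim_{R\to\infty}\inf_{x\ge0}\frac{\#\{k:t_k\in[x,x+R]\}}{R},\qquad
D^+=\lim_{R\to\infty}\sup_{x\ge0}\frac{\#\{k:t_k\in[x,x+R]\}}{R}.
\]
We call $u_0$ \emph{invisible} if $y(t_k)=0$ for all $k$. The samples \emph{determine} a space of data if its only invisible element is $0$.

\subsubsection*{A lower bound on the sampling rate}

\begin{theorem}\label{thm:lower}
Let $y$ be any of the outputs \eqref{eq:outputs}, and let $(t_k)$ be separated with $D^+<\varepsilon^2/2\pi$. Then for every $\gamma\in(0,1)$ the invisible data in $\Gev_\gamma$ form a space of infinite dimension.
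\end{theorem}

The range of $\gamma$ is optimal, since by Lemma~\ref{lem:flat} any unbounded sequence of times determines $\Gev_1$.

\subsubsection*{Exact observability from samples}

We write $y[t_k,\dots,t_{k+s}]$ for the divided difference of order $s$. For equally spaced times it is a constant multiple of the $s$-th difference of the samples.

\begin{theorem}\label{thm:exact}
Let $y$ be a Neumann observation, or a point observation with $a\varepsilon<\pi$. Let $(t_k)$ be separated with $D^->\varepsilon^2/2\pi$. Then there is $s_0$, depending on $\varepsilon$, the observation and $(t_k)$, such that for every integer $s\ge s_0$ there are $c,C>0$ with
\[
c\,\norm{u_0}_s^2\;\le\;\sum_{k\ge0}(1+t_k)^{2s}\,\bigl|y[t_k,\dots,t_{k+s}]\bigr|^2\;\le\;C\,\norm{u_0}_s^2\qquad(u_0\in X_s).
\]
\end{theorem}

If $\varepsilon\le\pi$, this covers all points $a\in(0,1)$. The numbers $s_0$ and $c$ are not made explicit.

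\subsubsection*{Equally spaced samples}

\begin{theorem}\label{thm:critical}
Let $t_k=t_0+kh$ with $t_0\ge0$ and $h>0$.
\begin{enumerate}
\item[(i)] For a Neumann observation, or a point observation with $a\varepsilon<\pi$, the samples determine $X_\infty$ if and only if $h\le2\pi/\varepsilon^2$.
\item[(ii)] For any $a\in(0,1)$ and $\gamma\in(0,1)$, the samples $u(a,t_k)$ determine $\Gev_\gamma$ if and only if $h\le 2\pi/\varepsilon^2$.
\end{enumerate}
\end{theorem}

Since $t_0$ is arbitrary, any finite number of samples can be discarded, even at the critical step. We do not claim a stability estimate at that step.

\subsubsection*{Neumann observations in finite time}

\begin{corollary}\label{cor:finite}
Let $\varepsilon\ge0$, $\tau>0$, $\theta>0$ and $k_0\ge\theta/\tau$. The values of a Neumann observation at the times $\tau-\theta/k$, for integers $k\ge k_0$, determine $X_\infty$ if and only if $\theta\ge\ell(\tau)^2/2\pi$.
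\end{corollary}

For $\varepsilon=0$ this is a theorem of Carlson type for the squares: the $C^\infty$ functions $\sum_{n\ge1}b_ne^{in^2x}$ are determined by their values at the points $\theta/k$ exactly when $\theta\ge\pi/2$.

\begin{remark}\label{rem:res}
The value $a\varepsilon=\pi$ is exceptional already in continuous time. Let $a\varepsilon=\pi j$ with an integer $j\ge1$, and put $T=\varepsilon\ell(t)$. Take $a_n=e^{i\pi^2n^2/\varepsilon}$ for $n\le N$ and $a_n=0$ otherwise. Then
\[
u(a,t)=\frac{1}{i\sqrt{2\ell(t)}}\sum_{n=1}^N\Bigl(e^{i\pi^2(n+j/2)^2/T}-e^{i\pi^2(n-j/2)^2/T}\Bigr).
\]
The sum telescopes, so $|u(a,t)|\le\sqrt2\,j$, whereas $\norm{u_0}_{L_2}^2=N$. Hence the lower estimate in \eqref{eq:hoang} fails. This corresponds to the integer slopes of \cite{JK}.
\end{remark}

\section{Proof of the main results}

\subsection{The output as a Fourier transform}

We write $\widehat F(T)=\int_\RR F(\omega)e^{-iT\omega}\,d\omega$ and call the support of $F$ the \emph{spectrum} of $\widehat F$. For $b\ge0$ let
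\[
m(\xi)=\frac{\sin b\xi}{b}\quad(m(\xi)=\xi\text{ if }b=0),\qquad \mu(\xi)=\frac{m(\xi)}{2\xi}.
\]
The function $\mu$ is entire and bounded on horizontal strips. We use the notation $\norm{c}_s$, $X_s$, $\Gev_\gamma$ also for sequences $c=(c_n)_{n\ge1}$. To $c\in X_2$ we associate
\[
\phi(\xi)=\sum_{n\ge1}c_n\sin(2\pi n\xi),\qquad G(\omega)=(\mu\phi)(\sqrt\omega)\,\mathbf 1_{\omega>0},\qquad g(T)=\sum_{n\ge1}c_ne_n(T),
\]
where, for $T>0$,
\[
e_n(T)=\tfrac{\sqrt\pi}{2}e^{-3\pi i/4}\;T^{-1/2}\,m(\pi n/T)\,e^{i(\pi^2n^2+b^2/4)/T}.
\]
Since $|m(\xi)|\le|\xi|$, we have
\begin{equation}\label{eq:trivial}
\norm{G}_{L_\infty}\le\sum|c_n|,\qquad |g(T)|\le CT^{-3/2}\norm{c}_2 .
\end{equation}

Put $T=\varepsilon\ell(t)=\varepsilon+\varepsilon^2t$, so that $t/\ell(t)=1/\varepsilon-1/T$. By \eqref{eq:DR}, each output in \eqref{eq:outputs} is a nonzero constant times $g(T)$. Here $b=0$ for Neumann observations and $b=a\varepsilon$ for the point observation, and $c_n=a_ne^{-i\pi^2n^2/\varepsilon}$, with an additional factor $(-1)^n$ at the moving wall.

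It therefore suffices to prove the theorems for $g$. From now on the sampling times are $0<T_0<T_1<\cdots$, and $D^\pm$ are their densities. The critical density is then $1/2\pi$ and the critical step is $2\pi$.

The first lemma expresses the familiar pseudo-conformal correspondence between periodic solutions and solutions issued from a Dirac comb, see e.g.\ \cite{BV}.

\begin{lemma}\label{lem:FT}
The tempered distribution $\widehat G$ coincides with $g$ on $(0,\infty)$.
\end{lemma}
\begin{proof}
For $\Im T<0$ we have $\int_\RR e^{ix\xi-iT\xi^2}d\xi=\sqrt{\pi/(iT)}\,e^{ix^2/4T}$. Taking $x=2\pi n\pm b$, and passing to the limit if $b=0$, gives
\[
\int_0^\infty\sin(2\pi n\xi)\,m(\xi)\,e^{-iT\xi^2}d\xi=e_n(T).
\]
Substitute $\omega=\xi^2$ and let $\Im T\to0$. This proves the claim for one mode, and \eqref{eq:trivial} allows us to sum over $n$.
\end{proof}

A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives.

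\begin{lemma}\label{lem:flat}
If $c\in X_\infty$ and $g$ vanishes on an unbounded set, then $\phi$ is flat at every integer. If moreover $c\in\Gev_1$, then $c=0$.
\end{lemma}
\begin{proof}
The function $F(\sigma)=\sum c_n\sigma^{-1}m(\pi n\sigma)e^{i\pi^2n^2\sigma}$ is smooth on $\RR$. Its zeros accumulate at $0$, so it is flat there. Now $F^{(j)}(0)=\sum c_nq_j(n)$, where $q_j$ is an odd polynomial of degree exactly $2j+1$. Hence $\sum n^{2j+1}c_n=0$ for all $j\ge0$, and the odd $1$-periodic function $\phi$ is flat on $\ZZ$. If $c\in\Gev_1$, then $\phi$ is also real analytic.
\end{proof}

\subsection{Auxiliary estimates}

We need the chain rule and the non-stationary phase estimate with control of the constants at high orders.

\begin{lemma}\label{lem:chain}
Let $x\in\RR$. Let $q,\alpha$ be holomorphic on the closed disc $|z-x|\le\rho_0$, with $|q'|\le\theta$ and $|\alpha|\le1$ there and $q$ real on the real axis. Let $F$ be smooth near $q(x)$ with $|F^{(j)}(q(x))|\le S\nu^j$ for $0\le j\le r$. If $1\le r\le\theta\nu\rho_0$, then
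\[
\bigl|(\alpha\cdot F\circ q)^{(r)}(x)\bigr|\le e\sqrt r\,S\,(\theta\nu)^r .
\]
\end{lemma}
\begin{proof}
The left side does not change if $F$ is replaced by its Taylor polynomial of degree $r$ at $q(x)$. After this replacement, $|\alpha\cdot F\circ q|\le Se^r$ on the disc of radius $r/(\theta\nu)$. Apply Cauchy's estimate and $r!\le e\sqrt r\,(r/e)^r$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $J$ be a compact interval and $K\ge1$. Let $\Phi,\alpha$ be holomorphic within distance $1/K$ of $J$, with $|\Phi'|\le K$ and $|\alpha|\le1$ there. Assume that $\Phi$ is real and $|\Phi'|\ge1/K$ on $J$. Let $\chi$ be smooth and supported in $J$, with $\norm{\chi^{(j)}}_{L_\infty}\le R^j$ for $0\le j\le p$, where $1\le p\le R$. Then
\[
\Bigl|\int\chi\,\alpha\,e^{i\lambda\Phi}\Bigr|\le|J|\,(C_KR/\lambda)^p\qquad(\lambda>0).
\]
In particular, if $0<\beta<1$ and $\norm{\chi^{(j)}}_{L_\infty}\le C^{j+1}j!^{1/\beta}$ for all $j$, the integral is $O(e^{-\kappa\lambda^\beta})$ for some $\kappa>0$.
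\end{lemma}
\begin{proof}
There is $\rho_0=\rho_0(K)\le1$ such that $|\Phi'|\ge1/2K$ within distance $\rho_0$ of $J$. After $p$ integrations by parts we have to bound $\lambda^{-p}\mathcal D^p(\alpha\chi)(x)$, where $\mathcal Df=(f/\Phi')'$. Replace $\chi$ by its Taylor polynomial of degree $p$ at $x$, which is at most $e^p$ in modulus on the disc of radius $\rho_0p/R$. Each application of $\mathcal D$ costs a factor $2KR/\rho_0$ if the radius is reduced by $\rho_0/R$. For the last assertion take $R=C'p^{1/\beta}$, with $p$ the integer part of a small multiple of $\lambda^\beta$.
\end{proof}

We also use the density theorems of Beurling and Kahane, see \cite{OU}, for the set $\Lambda=\{\pm T_k\}$. If $(T_k)$ is separated and $\Sigma$ is a bounded interval, they state:
\begin{itemize}
\item[(B1)] If $|\Sigma|<2\pi D^-$, then $\norm{F}_{L_2}\le C\norm{F}_{\ell_2(\Lambda)}$ for all $F\in L_2(\RR)$ with spectrum in $\Sigma$.
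\item[(B2)] If $|\Sigma|>2\pi D^+$, every $v\in\ell_2(\Lambda)$ is the restriction of a function $F$ with spectrum in $\Sigma$ and $\norm{F}_{L_2}\le C\norm{v}_{\ell_2}$.
\end{itemize}
By separation, $\norm{F}_{\ell_2(\Lambda\cap I)}\le C\norm{F}_{H^1(I)}$ for intervals $I$ whose length is bounded below.

\subsection{Construction of invisible solutions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b\ge0$, $D^+<1/2\pi$ and $\gamma<\beta<1$. We prove the following interpolation property.
\begin{itemize}
\item[$(*)$] There is $k_0$ such that every finitely supported sequence $(v_k)_{k\ge k_0}$ equals $(g(T_k))_{k\ge k_0}$ for some $c\in\Gev_\gamma$.
\end{itemize}
This implies the theorem. Indeed, add to the sequence the midpoints of $[T_k,T_{k+1}]$ for $k=1,2,4,8,\dots$. This preserves separation and $D^+$. Apply $(*)$ to the enlarged sequence, with $v$ supported on the new points. We obtain an infinite-dimensional space on which all but finitely many of the original samples vanish. The remaining samples impose finitely many linear conditions.

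\emph{Step 1: approximate interpolating functions.} Choose $\eta>0$ with $1-4\eta>2\pi D^+$. By (B2) there is a bounded sequence $(f_k)$ in $L_2(2\eta,1-2\eta)$ with $\widehat{f_k}(T_j)=\delta_{jk}$. Let $\vartheta$ be supported in $[-\eta,\eta]$, with integral $1$ and $\norm{\vartheta^{(j)}}_{L_\infty}\le C^{j+1}j!^{1/\beta}$. Put
\[
\chi_k=(e^{-iT_k\omega}f_k)*\vartheta,\qquad F_k=e^{iT_k\omega}\chi_k .
\]
Then $\widehat{F_k}(T_j)=\widehat{f_k}(T_j)\widehat\vartheta(T_j-T_k)=\delta_{jk}$. The functions $\chi_k(\xi^2)$, $\xi>0$, are supported in a fixed compact interval $J\subset(0,1)$. They satisfy the Gevrey bounds of Lemma~\ref{lem:phase} uniformly in $k$, because such bounds are preserved by analytic substitutions.

Let $\xi_1,\dots,\xi_q$ be the zeros of $m$ in $(0,1)$, if there are any. They are simple, so
\[
\frac{2\xi}{m(\xi)}=\alpha_0(\xi)+\sum_{l=1}^q\frac{\alpha_l}{\xi^2-\xi_l^2}
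\]
with constants $\alpha_l$ and a function $\alpha_0$ analytic on $(0,1)$. Define $p_k$, supported in $J$, by
\[
p_k(\xi)=\chi_k(\xi^2)\Bigl(\alpha_0(\xi)e^{iT_k\xi^2}+i\sum_{l=1}^q\alpha_l\int_0^{T_k}e^{iS\xi^2}e^{i(T_k-S)\xi_l^2}\,dS\Bigr).
\]
Thus $p_k$ is a superposition, of total mass $O(T_k)$, of waves $e^{iS\xi^2}$ with $0\le S\le T_k$ and uniformly Gevrey amplitudes. Computing the integrals in $S$ gives
\begin{equation}\label{eq:mp}
m(\xi)p_k(\xi)=2\xi F_k(\xi^2)-\chi_k(\xi^2)\sum_{l=1}^q\alpha_le^{iT_k\xi_l^2}\frac{m(\xi)}{\xi^2-\xi_l^2}.
\end{equation}
Let $\phi_k(\xi)=\sum_{l\in\ZZ}\bigl(p_k(\xi-l)-p_k(-\xi-l)\bigr)$. This function is smooth, odd and $1$-periodic, with coefficients $c^k_n=4\int p_k(\xi)\sin(2\pi n\xi)\,d\xi$. For $n\ge T_k$ the phases $S\xi^2\pm2\pi n\xi$ have derivatives comparable to $n$ in modulus. Hence
\begin{equation}\label{eq:coeff}
\norm{c^k}_2\le CT_k^3,\qquad |c_n^k|\le CT_k,\qquad |c^k_n|\le CT_ke^{-\kappa n^\beta}\quad\text{if }n\ge T_k .
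\end{equation}

\emph{Step 2: the errors occur at earlier times.} Let $g_k$ be the output of $c^k$. Since $m$ is odd, Lemma~\ref{lem:FT} gives
\[
g_k(T)=\sum_{l\in\ZZ}\int_Jp_k(\xi)\,m(\xi+l)\,e^{-iT(\xi+l)^2}d\xi .
\]
Indeed, the series converges in the sense of distributions and, by Lemma~\ref{lem:phase}, locally uniformly for $T>0$. By \eqref{eq:mp} and the same lemma, the term $l=0$ is $\widehat{F_k}(T)+O(e^{-\kappa T^\beta})$.

Let $l\ne0$ and $T\ge\frac23T_k$, so that $0\le S\le\frac32T$. On $J$ we have
\[
T(\xi+l)-S\xi\ge\tfrac12Tl\quad(l\ge1),\qquad S\xi-T(\xi+l)\ge(1-\max J)\,T|l|\quad(l\le-1).
\]
So Lemma~\ref{lem:phase} applies with $\lambda=T|l|$, and the $l$-th term is $O(T_k|l|e^{-\kappa(T|l|)^\beta})$. Put $R_{jk}=g_k(T_j)-\delta_{jk}$. Using also \eqref{eq:trivial} and \eqref{eq:coeff}, and decreasing $\kappa$, we get
\[
|R_{jk}|\le CT_k^3\quad\text{for all }j,k,\qquad |R_{jk}|\le CT_ke^{-\kappa T_j^\beta}\quad\text{if }T_j\ge\tfrac23T_k .
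\]

\emph{Step 3: removing the errors.} By separation and $\beta>\gamma$,
\[
\sum_j|R_{jk}|\,e^{T_j^\gamma-T_k^\gamma}\le CT_k^4e^{-(1-(2/3)^\gamma)T_k^\gamma}+CT_ke^{-T_k^\gamma}.
\]
This is at most $\frac12$ for $k\ge k_0$, if $k_0$ is large. So $I+R$ is invertible on the space of sequences $(z_k)_{k\ge k_0}$ with $\sum|z_k|e^{T_k^\gamma}<\infty$. Given $v$, put $z=(I+R)^{-1}v$ and $c=\sum z_kc^k$. By \eqref{eq:coeff} the series converges in $X_2$, and
\[
|c_n|\le C\sum_{T_k>n}T_k|z_k|+Ce^{-\kappa n^\beta}\le Ce^{-n^\gamma/2}.
\]
Finally $g(T_j)=((I+R)z)_j=v_j$ for $j\ge k_0$. This proves $(*)$.
\end{proof}

\subsection{Admissibility and observability above the critical rate}

In this subsection $b<\pi$, and $(T_k)$ is separated with $D^->1/2\pi$. In particular its gaps are bounded. We put
\[
|g|_s^2=\sum_{k\ge0}T_k^{2s}\,\bigl|g[T_k,\dots,T_{k+s}]\bigr|^2 .
\]

\begin{lemma}\label{lem:direct}
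Let $M\ge1$, $N>0$, $K>1$ and $j\ge0$. If $c$ is supported in $[M,2M)$, then
\[
\norm{g^{(j)}}_{L_2(N,KN)}\le C_{j,K}\,\frac MN\Bigl(1+\frac NM\Bigr)^{1/2}\Bigl(\frac1N+\frac{M^2}{N^2}\Bigr)^j\norm{c}_0 .
\]
In particular $\norm{g}_{H^1(N,KN)}\le C_K(M/N)^3\norm{c}_0$ if $M\ge N$.
\end{lemma}
\begin{proof}
Up to a constant factor, $e_n(T)=nT^{-3/2}\int_{-1}^1e^{i\lambda_n/T}dv$, where $\lambda_n=\pi^2n^2+\pi bvn+b^2/4$. For fixed $v$ and $M\le n<2M$, the $\lambda_n$ are $O(M^2)$ and their gaps are at least $2\pi^2M$. The $j$-th derivative of $T^{-3/2}e^{i\lambda/T}$ is a linear combination of the functions $\lambda^lT^{-3/2-j-l}e^{i\lambda/T}$, $0\le l\le j$. Substitute $\sigma=1/T$ and use Ingham's direct inequality \cite{Ingham}, which here reads $\int_I|\sum\alpha_ne^{i\lambda_n\sigma}|^2d\sigma\le C(|I|+M^{-1})\sum|\alpha_n|^2$.
\end{proof}

Choose $\eta\in(0,\frac1{10})$ so small that $\rho=1+3\eta$ satisfies
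\[
b\rho<\pi\qquad\text{and}\qquad\rho^{10}+2\eta<2\pi D^- .
\]
For $j\ge0$ let
\[
N_j=\rho^j,\qquad d_j=\Bigl(\sum_{N_j\le n<N_{j+1}}|c_n|^2\Bigr)^{1/2},\qquad I_j=\bigl[\pi\rho^{-3}N_j,\ \pi\rho^3\eta^{-1}N_j\bigr].
\]
The next proposition is the triangularity mentioned in the introduction. It is important that $C_0$ does not depend on $s$.

\begin{proposition}\label{prop:block}
There are $C_0,\kappa>0$ and $j_0$ with the following property. Let $c\in X_4$, and let $Y$ be a smooth function on $[T_0,\infty)$ with $Y(T_k)=g(T_k)$ for all $k$. Then, for $j\ge j_0$ and integers $s\ge1$,
\begin{equation}\label{eq:block}
d_j\le C_s\sum_{l=0}^sN_j^{\,l-s}\norm{Y^{(l)}}_{L_2(I_j)}+C_0\sum_{l\ge2}\rho^{3l}d_{j+l}+C_0e^{-\kappa N_j}\norm{c}_0 .
\end{equation}
\end{proposition}

\begin{proof}
Write $N=N_j$, which we assume large. Let $p=\lfloor\kappa_1N\rfloor$, where $\kappa_1>0$ is a small constant. Split $c=c^\flat+c^\sharp$, where $c^\flat$ contains the modes $n<\rho^2N$, and split $\phi$, $G$ and $g$ accordingly.

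We use cut-off functions of Ehrenpreis type, see \cite[\S1.3--1.4]{Hormander}. Convolve a fixed smooth probability density supported in $[-\frac12,\frac12]$ with $p$ copies of $p\mathbf 1_{[-1/2p,1/2p]}$. The result $\vartheta_p$ is supported in $[-1,1]$. It satisfies $\norm{\vartheta_p^{(l)}}_{L_1}\le(2p)^l$ for $l\le p$, and $\norm{\vartheta_p^{(l)}}_{L_1}\le C_l$ for all $l$. Put
\[
\chi=\mathbf 1_{[2\eta,1+2\eta]}*\eta^{-1}\vartheta_p(\cdot/\eta).
\]
Then $\chi$ is supported in $[\eta,\rho]$ and $\sum_{l\in\ZZ}\chi(\xi+l)=1$. In the same way we obtain $V$, supported in $I_j$ and equal to $1$ on $I'=[\pi\rho^{-2}N,\pi\rho^2\eta^{-1}N]$, with $|V^{(l)}|\le(Cp/N)^l$ for $l\le p$ and $|V^{(l)}|\le C_lN^{-l}$ for all $l$.

\emph{Step 1: the block is seen on $I_j$.} Since $m$ has no zero in $[\eta,\rho]$, we can define a smooth function $\psi$, supported in $[\eta^2,\rho^2]$, by
\[
\psi(\xi^2)=\frac{\chi(\xi)}{m(\xi)}\sum_{N\le n<\rho N}\overline{c_n}\,e^{-2\pi in\xi}\qquad(\xi>0).
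\]
Let $B$ be the Schwartz function with $\widehat B=\psi$. Then $\norm{B}_{L_2}\le Cd_j$. The partition of unity gives
\begin{equation}\label{eq:pair}
\langle\widehat{G^\flat},B\rangle=\int G^\flat\psi\,d\omega=\int_0^1\phi^\flat(\xi)\sum_{N\le n<\rho N}\overline{c_n}e^{-2\pi in\xi}\,d\xi=\frac{d_j^2}{2i}.
\end{equation}
We have $B(T)=\frac1\pi\sum\overline{c_n}\int\chi(\xi)\frac{\xi}{m(\xi)}e^{i(T\xi^2-2\pi n\xi)}d\xi$. For real $T\notin I'$, the derivative of the phase is comparable in modulus to $N+|T|$ on $[\eta,\rho]$. For these $T$, Lemma~\ref{lem:phase} yields
\[
|B(T)|+|B'(T)|\le C\sqrt N\,d_j\Bigl(\frac{Cp}{N+|T|}\Bigr)^p .
\]
So $\norm{(1-V)B}_{H^1}\le Ce^{-\kappa N}d_j$ if $\kappa_1$ is small. Here and below $\kappa>0$ may decrease from line to line.

The $H^1$ norm of a function bounds the $L_1$ norm of its Fourier transform, and $\norm{G^\flat}_{L_\infty}\le C\sqrt N\norm{c}_0$. Hence $(1-V)B$ contributes $O(e^{-\kappa N}d_j\norm c_0)$ to \eqref{eq:pair}. The rest is $\int BVg^\flat$, by Lemma~\ref{lem:FT}.

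Let $Z$ be the orthogonal projection of $VY$ onto the functions with spectrum in $[-\eta^2,\eta^2]$. Then $\int BZ=0$, and therefore
\begin{equation}\label{eq:step1}
d_j\le C\norm{Vg^\flat-Z}_{L_2}+Ce^{-\kappa N}\norm c_0 .
\end{equation}

\emph{Step 2: $Vg^\flat$ is almost band-limited.} Let $\Sigma=[-\eta,\rho^{10}+\eta]$. For $n<\rho^2N$ and $T\in I_j$ we have $0\le\pi^2n^2/T^2\le\rho^{10}$. So for $\omega\notin\Sigma$ the phase $\pi^2n^2/T+\omega T$ has a $T$-derivative comparable in modulus to $1+|\omega|$. Lemma~\ref{lem:phase}, in the variable $T/N$, gives
\[
\Bigl|\int V(T)e_n(T)e^{iT\omega}dT\Bigr|\le CN\Bigl(\frac{Cp}{N(1+|\omega|)}\Bigr)^p\qquad(\omega\notin\Sigma).
\]
If $\kappa_1$ is small, it follows that $Vg^\flat=F+E$, where $F$ has spectrum in $\Sigma$ and $\norm{E}_{H^1}\le Ce^{-\kappa N}\norm c_0$.

\emph{Step 3: sampling.} Apply (B1) to $F-Z$. On $\Lambda$ we have $F-Z=(VY-Z)-Vg^\sharp-E$. Hence
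\[
\norm{Vg^\flat-Z}_{L_2}\le C\bigl(\norm{VY-Z}_{H^1}+\norm{Vg^\sharp}_{H^1}+\norm{E}_{H^1}\bigr).
\]
By Plancherel's theorem $\norm{VY-Z}_{H^1}\le C_s\norm{(VY)^{(s)}}_{L_2}$, which is bounded by the first term in \eqref{eq:block}. By Lemma~\ref{lem:direct}, $\norm{Vg^\sharp}_{H^1}\le C\sum_{l\ge2}\rho^{3l}d_{j+l}$. Insert these bounds into \eqref{eq:step1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose an integer $s_0\ge4$ with $C_0\sum_{l\ge2}\rho^{(3-s_0)l}\le\frac12$. Let $s\ge s_0$ and $c\in X_s$. We have to show that $|g|_s$ is comparable to $\norm c_s$.

\emph{Admissibility.} Let $M,N$ be powers of $2$. Let $c^M$ be the part of $c$ in $[M,2M)$, with output $g_M$. Consider
\[
N^s\Bigl(\sum_{N\le T_k<2N}\bigl|g_M[T_k,\dots,T_{k+s}]\bigr|^2\Bigr)^{1/2}.
\]
If $M\ge N$, bound the divided differences by the samples. Lemma~\ref{lem:direct} then gives the bound $C(N/M)^{s-3}\norm{c^M}_s$. If $M<N$, use Peano's formula, by which $|g_M[T_k,\dots,T_{k+s}]|\le C\norm{g_M^{(s)}}_{L_2(T_k,T_{k+s})}$. The same lemma gives the bound $C(M/N)^{1/2}\norm{c^M}_s$. Young's inequality for sequences yields $|g|_s\le C\norm c_s$.

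\emph{Uniqueness.} Suppose that $g(T_k)=0$ for all $k$, and take $Y=0$ in \eqref{eq:block}. The finite numbers $S_j=\sup_{l\ge j}N_l^{s_0}d_l$ satisfy $S_j\le\frac12S_j+Ce^{-\kappa N_j/2}$ for $j\ge j_0$. Hence $c\in\Gev_1$, and $c=0$ by Lemma~\ref{lem:flat}. The same conclusion holds if $|g|_s=0$. In that case the samples are values of a polynomial, and they tend to zero by \eqref{eq:trivial}.

\emph{Observability.} We choose $Y$ in the manner of Favard, see \cite{deBoor}. Let $P_k$ be the polynomial of degree less than $s$ that interpolates $g$ at $T_k,\dots,T_{k+s-1}$. Fix a smooth $\varphi$ equal to $0$ near $0$ and to $1$ near $1$, and put
\[
Y(T)=P_k(T)+\varphi\Bigl(\frac{T-T_k}{T_{k+1}-T_k}\Bigr)\bigl(P_{k+1}(T)-P_k(T)\bigr)\qquad(T_k\le T\le T_{k+1}).
\]
Since $P_{k+1}-P_k=(T_{k+s}-T_k)\,g[T_k,\dots,T_{k+s}]\prod_{l=1}^{s-1}(T-T_{k+l})$, we have $\norm{T^sY^{(s)}}_{L_2}\le C|g|_s$. The function $Y$ and its derivatives tend to zero at infinity, because the samples do. Hardy's inequality on $(T_0,\infty)$ therefore gives $\norm{T^lY^{(l)}}_{L_2}\le C|g|_s$ for $0\le l\le s$.

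Multiply \eqref{eq:block} by $N_j^s$ and take the $\ell_2$ norm over $j\ge j_0$. The intervals $I_j$ have bounded overlap, and the middle term is absorbed by the choice of $s_0$. We obtain
\[
\norm c_s\le C|g|_s+C\norm c_0 .
\]
Suppose that the last term cannot be dropped. Then there is a sequence with $\norm{c}_s=1$ and $|g|_s\to0$. A subsequence converges in $X_0$, by compactness, and then in $X_s$, by the last estimate. Its limit has norm $1$ and satisfies $|g|_s=0$. This contradicts uniqueness.
\end{proof}

\subsection{Equally spaced samples and the critical rate}

In this subsection $b\ge0$ is arbitrary, and $T_k=T_0+2\pi k/L$ with $L\ge1$. We suppose that $c\in X_\infty$ is nonzero and that $g(T_k)=0$ for all $k\ge0$. Put $M_r=\norm{\phi^{(r)}}_{L_2(0,1)}$ and normalize $M_0=1$. Let
\[
f(\xi)=\mu(\xi)\mu(1-\xi)\phi(\xi),\qquad\text{so that}\qquad f(1-\xi)=-f(\xi).
\]

\begin{proposition}\label{prop:gain}
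For every sufficiently large $K$ there is $C$ such that, for all positive multiples $r$ of $6$,
\[
\norm{f^{(r)}}_{L_2(0,1)}\le C\bigl(\tfrac45\nu\bigr)^r,\qquad\text{where }\ \nu=\max\bigl(M_r^{1/r},Kr\bigr).
\]
\end{proposition}

\begin{proof}
Let $\delta=10^{-3}$, $K\ge\delta^{-2}$ and $r=6l$. The constants $C$ below may depend on $c$, $b$, $T_0$ and $L$, but not on $r$ or $K$.

\emph{Step 1: periodization.} By Lemma~\ref{lem:flat}, $G$ is smooth on $\RR$ and flat at $0$. By the chain rule, $G^{(j)}(\omega)=O(\omega^{-j/2})$ as $\omega\to\infty$. So $e^{-iT_0\omega}G'''(\omega)$ is integrable and has a smooth $L$-periodization. By Lemma~\ref{lem:FT}, its Fourier coefficients of index $k\ge0$ are $L^{-1}(iT_k)^3g(T_k)=0$. Therefore
\[
\sum_{k\in\ZZ}e^{-ikLT_0}\,G'''(\omega+kL)
\]
extends holomorphically to $\Im\omega<0$, smoothly up to the real axis. Let $\Psi$ be a third primitive of this extension, and put $A=\Psi-G$ on $\RR$. For $\omega\le1$ the terms with $k<0$ vanish, because $L\ge1$. Hence
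\begin{equation}\label{eq:A}
A'''(\omega)=\sum_{k\ge1}e^{-ikLT_0}\,G'''(\omega+kL)\qquad(\omega\le1).
\end{equation}
Let $Q=\{\Re z>0,\ \Im z<0\}$ and
\[
H(z)=\mu(1-z)\Psi(z^2),\qquad B(\xi)=\mu(1-\xi)A(\xi^2).
\]
The function $H$ is holomorphic in $Q$ and smooth on $\overline Q$. On $[0,1]$ we have $H=f+B$, and consequently
\begin{equation}\label{eq:jump}
H(\xi)+H(1-\xi)=B(\xi)+B(1-\xi)\qquad(0\le\xi\le1).
\end{equation}

\emph{Step 2: the derivatives of $A$.} The sequence $(M_j)$ is logarithmically convex, so $M_j\le\nu^j$ for $j\le r$. The periodic function $\phi^*=\max_{j\le r}\nu^{-j}|\phi^{(j)}|$ thus has norm at most $\sqrt{r+1}$ in $L_2(0,1)$. For $\omega\ge\frac12$, apply Lemma~\ref{lem:chain} with $q(z)=\sqrt z$, $\rho_0=\sqrt\omega/100$ and $\theta=0.51/\sqrt\omega$. It gives
\[
|G^{(j)}(\omega)|\le C\sqrt r\,\bigl(0.51\,\nu/\sqrt\omega\bigr)^j\phi^*(\sqrt\omega)\qquad(1\le j\le r).
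\]
Put $A^*(\omega)=C+C\sqrt r\sum_{k\ge1}k^{-3/2}\phi^*(\sqrt{\omega+kL})$. From \eqref{eq:A} for $j\ge3$, and trivially for $j\le2$, we get
\begin{equation}\label{eq:Abound}
|A^{(j)}(\omega)|\le\Bigl(\frac{0.51\,\nu}{\sqrt{1+\omega}}\Bigr)^jA^*(\omega)\qquad(-\tfrac12\le\omega\le1,\ \ 0\le j\le r).
\end{equation}
The function $\phi^*(\sqrt{\omega+kL})$ has norm at most $Ck^{1/4}\sqrt r$ in $L_2(-\frac12,1)$. Hence, with Sobolev's inequality,
\begin{equation}\label{eq:Asup}
\norm{A^*}_{L_2(-1/2,1)}\le Cr,\qquad\norm{A^{(j)}}_{L_\infty(-1/2,1)}\le Cr\nu^{j+1}\quad(j<r).
\end{equation}

\emph{Step 3: the corner.} Write $A=A_0+R$, where $A_0$ is the Taylor polynomial of $A$ at $0$ of degree $5l-1$. Put $P(z)=\mu(1-z)A_0(z^2)$. By \eqref{eq:Asup} and $r^j/j!\le e^r$, we have $|P(z)|\le C^r(\nu/r)^{5l}$ for $|z|\le2$. Cauchy's estimate gives
\begin{equation}\label{eq:P}
|P^{(r)}(z)|\le\bigl(CK^{-1/6}\nu\bigr)^r\qquad(|z|\le1).
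\end{equation}
For $\zeta\in\{1,-i\}$ let $R_\zeta(x)=\mu(1-\zeta x)R(\zeta^2x^2)$. We claim that
\begin{equation}\label{eq:R}
\bigl\|x^{-2r/3}R_\zeta^{(r)}\bigr\|_{L_2(0,\delta)}\le Cr^3\bigl(\tfrac25\nu\bigr)^r .
\end{equation}
Fix $x\in(0,\delta)$ and replace $R$ by its Taylor polynomial of degree $r$ at $\zeta^2x^2$. On the circle $|z-x|=x$ we have $|z^2-x^2|\le3x^2$, so
\[
|R_\zeta^{(r)}(x)|\le C\,r!\,x^{-r}\sum_{j=0}^r|R^{(j)}(\zeta^2x^2)|\frac{(3x^2)^j}{j!}.
\]
By Taylor's formula at $0$, the terms with $j\le5l$ add up to at most $\norm{A^{(5l)}}_{L_\infty(-1/2,1)}(4x^2)^{5l}/(5l)!$. For $j>5l$ we have $R^{(j)}=A^{(j)}$. By \eqref{eq:Abound} and \eqref{eq:Asup},
\[
x^{-4l}|R_\zeta^{(r)}(x)|\le C4^r\Bigl(r\sum_{j=5l}^{r-1}r^{r-j}\nu^{j+1}x^{2(j-5l)}+\nu^rx^{2l}A^*(\zeta^2x^2)\Bigr).
\]
Since $r\le\delta^2\nu$, each term of the sum is at most $r\nu^r\delta^{2l-2}$. The last term has norm at most $Cr\nu^r\delta^{2l}$ in $L_2(0,\delta)$. As $\delta^{2l}=10^{-r}$, this proves \eqref{eq:R}.

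On $(0,\delta)$ we have $B=P+R_1$. For $\delta\le\xi\le1$ we apply Lemma~\ref{lem:chain} to \eqref{eq:Abound}, with $q(z)=z^2$, $\rho_0=1/100$ and $\theta=2\xi+1/50$. Since $0.51\,\theta/\sqrt{1+\xi^2}\le\frac34$, this gives $|B^{(r)}(\xi)|\le C\sqrt r(\frac34\nu)^rA^*(\xi^2)$. Altogether
\begin{equation}\label{eq:B}
\norm{B^{(r)}}_{L_2(0,1)}\le Cr^3\bigl(\tfrac34\nu\bigr)^r+\bigl(CK^{-1/6}\nu\bigr)^r .
\end{equation}

\emph{Step 4: a weighted Cauchy integral.} Let $\Delta^-$ be the triangle with vertices $0,\frac34,-i\delta$, and $\Delta^+$ the triangle with vertices $0,\frac34,\frac\delta2(i-1)$. With the principal logarithm, define
\[
W(z)=\exp\Bigl(-\frac{2ir}{3\pi}\log^2z\Bigr)\Bigl(\frac{z+i\delta}{z-i\delta}\Bigr)^r\Bigl(1-\bigl(\tfrac43z\bigr)^{12}\Bigr)^r .
\]
The first factor has modulus $|z|^{4r\arg z/(3\pi)}$. Hence:
\begin{itemize}
\item[(a)] $|W|\le1$ on $(0,\frac34)$, and $|W|\ge0.99^r$ on $(0,\frac12)$;
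\item[(b)] $|W(-ix)|\le x^{-2r/3}$ for $0<x<\delta$;
\item[(c)] $|W(z)|\le(C\operatorname{dist}(z,\partial Q))^r$ on the side $[-i\delta,\frac34]$ of $\Delta^-$, and $|W(z)|\le(C\Im z)^r$ on the two non-real sides of $\Delta^+$.
\end{itemize}
Property (c) comes from the zeros of order $r$ at $-i\delta$ and $\frac34$, and from the fact that the first factor has modulus $|z|^r$ on the ray $\arg z=3\pi/4$. Put
\[
U^-(z)=W(z)\,(H-P)^{(r)}(z)\ \text{ on }\Delta^-,\qquad U^+(z)=-W(z)\,H^{(r)}(1-z)\ \text{ on }\Delta^+ .
\]
These functions are holomorphic in the open triangles and continuous up to the boundary, except at $0$. Both are bounded. For $U^+$ this is clear. For $U^-$, note that $A_0$ is also the Taylor polynomial of $\Psi$, since $G$ is flat at $0$. Thus $(H-P)^{(r)}(z)=O(|z|^{10l-r})=O(|z|^{2r/3})$.

For $z$ inside $\Delta^-$, add Cauchy's formula for $U^-$ and the Cauchy integral of $U^+$ over $\partial\Delta^+$, which is zero. This writes $U^-(z)$ as a sum of Cauchy integrals over five segments, with the following densities.
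\begin{itemize}
\item On $[0,\frac34]$ the density is, up to sign, $U^--U^+$. By \eqref{eq:jump}, and since $r$ is even, this equals $W(\xi)\bigl(B^{(r)}(\xi)+B^{(r)}(1-\xi)-P^{(r)}(\xi)\bigr)$. It is controlled by (a), \eqref{eq:P} and \eqref{eq:B}.
\item On $[0,-i\delta]$ we have $(H-P)(-ix)=R_{-i}(x)$, because $\Psi=A$ on the negative axis. The density is controlled by (b) and \eqref{eq:R}.
\item On the three other sides, (c), Cauchy's estimate for the locally bounded function $H$, and \eqref{eq:P} bound the density by $(Cr)^r+(CK^{-1/6}\nu)^r$.
\end{itemize}
The Cauchy integral of an $L_2$ density on a line lies in the Hardy spaces of the two half-planes bounded by that line. Arclength on any other line is a Carleson measure for these half-planes, with an absolute constant. By Carleson's embedding theorem \cite[Ch.~II]{Garnett}, the $L_2$ norm of the integral on any other line is at most an absolute constant times the norm of the density. We use this on the lines $\Im z=-\sigma$ and let $\sigma\downarrow0$. With (a) and $r\le\nu/K$, we obtain
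\[
0.99^r\,\norm{(H-P)^{(r)}}_{L_2(0,1/2)}\le Cr^3\bigl(\tfrac34\nu\bigr)^r+\bigl(CK^{-1/6}\nu\bigr)^r .
\]
Now $f=(H-P)+P-B$ and $\frac34<0.99\cdot\frac45$. For large $K$ this gives the required bound on $(0,\frac12)$. The symmetry of $f$ gives it on $(\frac12,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
If $h>2\pi/\varepsilon^2$, Theorem~\ref{thm:lower} applies. If $h\le2\pi/\varepsilon^2$, then $L=2\pi/(\varepsilon^2h)\ge1$. Suppose that there is a nonzero invisible $c\in X_\infty$, and keep the notation above.

First, for every $K\ge1$ we have $M_r>(Kr)^r$ for all large $r$. Suppose not. If $\phi$ is flat at $\xi_0$ and $|\xi-\xi_0|\le1/(2eK)$, then
\[
|\phi(\xi)|\le\liminf_{r\to\infty}\frac{M_r|\xi-\xi_0|^{r-1}}{(r-1)!}=0 .
\]
The set of flat points is then open and closed. It contains $0$, so $\phi=0$, a contradiction. Thus $\nu^r=M_r$ in Proposition~\ref{prop:gain} when $r$ is large.

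(i) Let $b<\pi$. The entire function $w(\xi)=\mu(\xi)\mu(1-\xi)$ has no zero in $[0,1]$, and $|w^{(j)}|\le C_1j!$ there. Leibniz' rule for $f=w\phi$ gives
\[
\min_{[0,1]}|w|\cdot M_r\le\norm{f^{(r)}}_{L_2}+C_1\sum_{j=1}^rr^j\nu^{r-j}\le\Bigl(C\bigl(\tfrac45\bigr)^r+\frac{2C_1}K\Bigr)M_r .
\]
This is false if first $K$ and then $r$ are chosen large.

(ii) Let $b$ be arbitrary and $c\in\Gev_\gamma$, so that $\log M_r=O(r\log r)$. Write $1/w=\alpha/\Pi$, where $\Pi$ is a monic polynomial of some degree $q$ with roots in $[0,1]$, and $\alpha$ is analytic and nonzero near $[0,1]$. The function $f$ is flat at $0$ and $1$. Interpolation therefore gives $\norm{f^{(j)}}_{L_2}\le C(\frac45\nu)^j$ for $j\le r$, all norms being taken on $(0,1)$.

If $F(\xi_0)=0$, then $F(\xi)/(\xi-\xi_0)=\int_0^1F'(\xi_0+v(\xi-\xi_0))\,dv$. Using this $q$ times, we find
\[
\norm{(f/\Pi)^{(j)}}_{L_\infty}\le\norm{f^{(j+q)}}_{L_\infty}\le\norm{f^{(j+q+1)}}_{L_2}.
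\]
We have $|\alpha^{(j)}|\le C_2^{j+1}j!$. For large $K$ and $r$, Leibniz' rule for $\phi=\alpha\cdot f/\Pi$ yields
\[
M_{r-q-1}\le C\sum_{j=0}^{r-q-1}(C_2r)^j\bigl(\tfrac45\nu\bigr)^{r-j}\le C\bigl(\tfrac45\bigr)^rM_r .
\]
The sequence $(M_r)$ is increasing. With $q'=6(q+1)$, we conclude that $M_r\ge C^{-1}(\frac54)^rM_{r-q'}$ for all large multiples $r$ of $q'$. So $\log M_r$ grows at least quadratically along these $r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Formula \eqref{eq:DR} also holds for $\varepsilon=0$. For $0\le t<\tau$ put $T=\ell(t)\ell(\tau)/(\tau-t)$, so that $t/\ell(t)=\tau/\ell(\tau)-1/T$. Then $u_x(0,t)$ is a nowhere vanishing factor times $g(T)$, with $b=0$ and $c_n=a_ne^{-i\pi^2n^2\tau/\ell(\tau)}$. At the other wall $c_n$ is multiplied by $(-1)^n$. The times $\tau-\theta/k$ correspond to
\[
T_k=\frac{\ell(\tau)^2}{\theta}\,k-\varepsilon\ell(\tau)>0 .
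\]
We have shown that the values of $g$ on such a progression determine $X_\infty$ exactly when its step is at most $2\pi$.
\end{proof}

\section{Impulse controllability of the dual problem}

Sampling at a point is dual to acting on the system by impulses at that point. Let $(t_k)$ be separated with $t_0>0$. For a finitely supported sequence $(v_k)$ consider
\[
\left\{\begin{array}{ll}
z_t=iz_{xx}+\sum_kv_k\,\delta_a(x)\,\delta_{t_k}(t)\qquad&0<x<\ell(t),\ t>0,\\
z(0,t)=z(\ell(t),t)=0&t\ge0,\\
z(\cdot,0)=z_0 .
\end{array}\right.
\]
Let $s\ge2$, and let $X_{-s}$ be the dual of $X_s$ with pivot space $L_2(0,1)$. For $z_0\in X_{-s}$ the solution is defined by transposition:
\[
\langle z(t),u(t)\rangle=\langle z_0,u_0\rangle+\sum_{t_k\le t}v_k\,\overline{u(a,t_k)}\qquad\text{for all }u_0\in X_s .
\]
Let $\mathcal N\subset X_{-s}$ be the set of states that finitely many impulses can bring to rest. By this identity, $\mathcal N$ is the span of the functionals $u_0\mapsto\overline{u(a,t_k)}$. Its annihilator in $X_s$ is the space of invisible data. Theorems~\ref{thm:lower} and \ref{thm:exact}, with the Hahn--Banach theorem, give the following.

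\begin{corollary}
If the times $t_k$ have upper density less than $\varepsilon^2/2\pi$, the closure of $\mathcal N$ has infinite codimension in $X_{-s}$ for every $s\ge2$. If they have lower density greater than $\varepsilon^2/2\pi$ and $a\varepsilon<\pi$, then $\mathcal N$ is dense in $X_{-s}$ for every $s\ge s_0$.
\end{corollary}

\end{document}
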